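# A Sharp Exponent for the Worst-Case Slowdown of a Distributed Actor-Critic Algorithm on Fixed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long the consensus step in the distributed actor-critic algorithm of Pennesi and Paschalidis can delay $N$ agents that solve the same Markov decision problem from different initial parameters. We assume a nondegenerate TD(1) critic, scalar weights, no delays, and actor stepsizes $k^{-a}$ started at a polynomially large index $k_0$. A lone agent reaches gradient norm $\epsilon$ by time $O(k_0)$. For fixed $N$, on the worst time-invariant network, the first agent to do so needs time $k_0\,\epsilon^{-\lfloor\log_2N\rfloor/a+o(1)}$. The upper bound needs no connectivity or spectral gap. It assumes that self-weights are bounded below and that the parameters stay a bounded distance apart. The matching lower bound uses links that weaken with $\epsilon$. If all nonzero weights are at least $1/100$, the worst case is still $N^{\Theta(\log N)}$ at accuracy about $1/N$. If the network may change, the time can be exponential in $N$ at constant accuracy.**

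***Index Terms*—Actor-critic methods, consensus, Markov decision processes, lower bounds, multi-agent coordination.**

## I. Introduction

We study a team of agents, each exploring its own copy of one *Markov Decision Problem (MDP)*. In the *Distributed Actor-Critic (D-AC)* algorithm of Pennesi and Paschalidis [1], every agent runs the method of [2] and averages its policy parameter with those of its neighbors, as in [3]. The convergence theorem of [1] states that, with a TD(1) critic, the gradient norm at every agent has limit inferior zero. It gives no rate.

One might hope for a rate close to that of a single agent, since any agent could solve the problem without help. The experiments in [1, Table I] suggest caution. Their single team converges in about 150 iterations without communication and 11 with long-range communication, but takes about 595 with short-range communication. We ask how much worse than silence communication can be.

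Our main result gives the exact exponent for time-invariant networks, in the setting of Sec. II. We use a lenient criterion: it suffices that *one* agent be $\epsilon$-stationary at *one* time. With actor stepsizes $k^{-a}$, each doubling of the team multiplies the worst-case time by $\epsilon^{-1/a+o(1)}$. The upper bound holds as long as the parameters stay a bounded distance apart. We also show that no bound polynomial in $N$, $1/\epsilon$ and the problem size holds, even on fixed networks with bounded in-degree and weights bounded below.

The mechanism is as follows. A link of strength $\rho$ between two groups near different optima pulls both off stationarity by about $\rho/\beta$, where $\beta$ is the stepsize. It keeps their gradients above $\epsilon$ while $\beta$ falls from $\rho/\epsilon$ to $\rho$, after which the groups merge. To hold back every agent, every group must be pulled in this way. The number of groups then halves, which can happen only $\lfloor\log_2N\rfloor$ times.

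The standard finite-time bounds for consensus-based stochastic gradient methods depend polynomially on the inverse spectral gap [4]–[6]. For strongly convex problems the resulting transient time is sharp [7]. These bounds are void for agents that never communicate, and they allow exponential times on the networks of [1]. The network term in the nonconvex lower bounds of [8] comes from giving agents different objectives. The closest work is that of Vogels, Hendrikx and Jaggi [9], who obtain gap-free bounds for convex objectives and symmetric weights, and show that averaging helps when the objective is shared. We are not aware of an earlier bound for a shared nonconvex objective that is uniform over row-stochastic networks, or of a matching lower bound.

Several ingredients are borrowed. Exponentially slow consensus is known [10], but slow consensus alone need not delay stationarity: agents that never communicate lose no time. The view of consensus as a penalty of weight $1/\beta$ is from [11]. The persistence of weakly coupled bistable units is studied in [12]. Our halving argument resembles Borůvka's algorithm and uses a weighted form of the two-pass proof of the Chvátal–Lovász theorem [13]. The analysis of the critic follows the two-time-scale approach of [2].

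Sec. II fixes the model. Sec. III proves the upper bound. Sec. IV constructs a reward collection problem and proves the lower bounds. Sec. V concludes.

*Notational Conventions:* Vectors are columns, a prime is a transpose, and $e$ is the all-ones vector. The unmarked norm is Euclidean, and $\|A\|_\infty$ is the largest absolute row sum. Vector inequalities are entrywise. A scalar added to a vector is added to every entry.

## II. Preliminaries

Take a finite MDP with reward $c(x,u)$, a distinguished state $x^*$, and positive policies $\mu_\theta(u|x)$ that are smooth in $\theta\in\mathbb R^n$. Each policy is assumed to induce an irreducible aperiodic chain, with stationary expectation $E_\theta$. Put $\bar\alpha(\theta)=E_\theta[c]$ and $\psi_\theta=\nabla_\theta\ln\mu_\theta$. Let $Q_\theta(x,u)$ be the expected sum of $c-\bar\alpha(\theta)$ from $(x,u)$ up to, but excluding, the next visit to $x^*$. The gradient formula [14] states that $\nabla\bar\alpha=E_\theta[\psi_\theta Q_\theta]$.

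We use the features $\phi_\theta=(\psi_\theta,1\{x\ne x^*\})$ of [1] and define
$$G=E_\theta[\phi_\theta\phi_\theta'],\qquad H=E_\theta[\psi_\theta\phi_\theta'],\qquad \bar r=G^{-1}E_\theta[\phi_\theta Q_\theta].$$
Since $H$ consists of the first $n$ rows of $G$, we have $H\bar r=\nabla\bar\alpha$. The next assumption is a quantitative form of the hypotheses of [2]. We call the integer $L\ge\max(2,n)$ the *problem size*.

**Assumption A.** *For every $\theta$:*

(a) *From any state-action pair, $x^*$ is visited within the next $L$ steps with probability at least $1/L$.*

(b) *$|c|$, $\|\phi_\theta\|$ and $\|\bar r\|$ are at most $L$, and $G\succeq I/L$.*

(c) *$\phi_\theta(x,u)$, $\bar r$ and $\nabla\bar\alpha$ are $L$-Lipschitz in $\theta$.*

Fix $1/2<b<a<1$, and let $\beta_k=k^{-a}$ and $\gamma_k=k^{-b}$ for $k\ge k_0$. At time $k$, an agent at $W_k=(X_k,U_k)$ draws its next state and then $U_{k+1}\sim\mu_{\theta_k}(\cdot|X_{k+1})$. Its TD(1) critic performs
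$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k\big(c(W_{k+1})-\alpha_k\big),\\
r_{k+1}&=r_k+\gamma_kZ_k\big[c(W_k)-\alpha_k+(\phi_{\theta_k}(W_{k+1})-\phi_{\theta_k}(W_k))'r_k\big],\\
Z_{k+1}&=1\{X_{k+1}\ne x^*\}Z_k+\phi_{\theta_k}(W_{k+1}).
\end{aligned}\tag{1}$$
The actor of agent $i$ performs
$$\theta^i_{k+1}=\sum_jA_{ij}\theta^j_k+\beta_k\,\Gamma(r^i_k)\,\psi_{\theta^i_k}(W^i_{k+1})\,\phi_{\theta^i_k}(W^i_{k+1})'r^i_k.\tag{2}$$
This is D-AC with scalar weights and no delays. We take $\Gamma(r)=1/(1+\|r\|)$. It satisfies [1, Assumption C(b)] except for the lower bound on $\|r\|\Gamma(r)$ near $r=0$, which no function can satisfy at $r=0$.

**Assumption B.**

(a) *$A$ is a fixed row-stochastic matrix with $A_{ii}\ge1/L$.*

(b) *At time $k_0$, all $|\alpha^i|$, $\|r^i\|$ and $\|Z^i\|$ are at most $L$. So is the spread $D_k=\max_{i,j}\|\theta^i_k-\theta^j_k\|$.*

**Assumption C.** *$0<\epsilon\le1/2$ and $k_0\ge(NL/\epsilon)^{p_0}$, where $p_0$ is a sufficiently large constant depending only on $a$ and $b$.*

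Assumption C starts the stepsizes low enough that sampling noise is below the target accuracy. We use it in the following form: any fixed positive power of $k_0$ exceeds any fixed power of $NL/\epsilon$, and any constant depending on $a,b$.

The quantity of interest is
$$T=\min\{k\ge k_0:\ \min_i\|\nabla\bar\alpha(\theta^i_k)\|\le\epsilon\ \text{ or }\ D_k>L\}.$$
Thus an upper bound on $T$ guarantees approximate stationarity only if the spread stays bounded. A lower bound on $T$ shows both that the spread stays bounded and that no agent succeeds.

The mean actor direction is $F(\theta)=\Gamma(\bar r(\theta))\nabla\bar\alpha(\theta)$. Assumption A gives $\|\nabla\bar\alpha\|\le L^3$ and $\Gamma(\bar r)\ge1/(2L)$. It also makes $F$ Lipschitz with constant $\Lambda=2L^4$.

## III. The D-AC Method on an Arbitrary Fixed Network

### A. Consensus update

We need two facts about stochastic matrices, neither involving a spectral gap. Set $R=144LN^2$.

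**Lemma III.1** *Every stochastic matrix $A$ of order at most $N$ with $A_{ii}\ge1/L$ satisfies $\|A^s(I-A)\|_\infty\le R/(s+1)$ for all $s\ge0$.*

*Proof:* We may take the order to be $N$ and $s\ge4$. Put $w=\lfloor s/2\rfloor$ and $B=(1-1/w)A+ee'/(wN)$. The stationary law of $B$ is
$$\pi'=(wN)^{-1}\sum_{t\ge0}(1-1/w)^te'A^t .$$
Fix $i$. Then $\pi_j\ge(4wN)^{-1}\sum_{t<w}(A^t)_{ij}$. Hence, for some $t<w$, the $i$th row $\xi'$ of $A^t$ satisfies $\sum_j\xi_j/\pi_j\le4N^2$. Its density $f=\xi/\pi$ therefore has norm $\|f\|_\pi\le2N$ in $L^2(\pi)$.

Let $\mathcal D(g)=\sum_{j,l}\pi_jB_{jl}(g_j-g_l)^2$. We use two standard inequalities (cf. [15], [16]), valid for all $f$ and $g$:
$$\mathcal D(g)\le2L\big(\|g\|_\pi^2-\|Bg\|_\pi^2\big),\qquad |\langle f,(I-B)g\rangle_\pi|\le N\sqrt{\mathcal D(f)\mathcal D(g)}.\tag{3}$$
The first holds because the variance of $g$ under row $j$ is at least $B_{jj}\sum_lB_{jl}(g_j-g_l)^2$. It also holds with the adjoint $B^*$ in place of $B$.

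For the second, decompose the circulation $\pi_jB_{jl}$ into simple cycles. Around a cycle $\sum(g_j-g_l)=0$, so
$$\Big|\sum f_j(g_j-g_l)\Big|\le\sum|f_j-f_l|\,\sum|g_j-g_l|.$$
Now apply Cauchy–Schwarz within each cycle and then across cycles.

For $\|g\|_\infty\le1$ and $0\le l\le w$ we have
$$\xi'(I-B)B^wg=\langle B^{*l}f,(I-B)B^{w-l}g\rangle_\pi .$$
Sum over $l$, apply (3) and Cauchy–Schwarz, and telescope. This gives $\|\xi'(I-B)B^w\|_1\le4LN^2/w$.

Finally, $\xi'(I-B)=(1-1/w)\xi'(I-A)+(\xi-e/N)'/w$, and $B$ acts as $(1-1/w)A$ on rows that sum to zero. Since $(1-1/w)^{w+1}\ge1/8$, we obtain $\|\xi'(I-A)A^w\|_1\le48LN^2/w$. The claim follows from $t+w\le s$ and $w\ge(s+1)/3$. ■

The second fact provides a weighted group of agents that mixes internally long before it hears from the others.

**Lemma III.2** *Let $A$ satisfy Assumption B(a), and let $1/\delta\ge2$ and $t_0\ge1$ be integers. Put*
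$$m=\lfloor\log_2N\rfloor,\qquad J=(4R+8)\lceil\log_2(4/\delta)\rceil,\qquad K=4J/\delta.$$
*There are an integer $s\in[Jt_0,\ Jt_0(19K)^m]$ and a probability vector $\nu$ such that*
$$\|\nu'A-\nu'\|_1\le\delta/s,\qquad \sum_j\nu_j\|(A^s)_{j\cdot}-\nu'\|_1\le\delta.\tag{4}$$

*Proof:* Let $\tau_S\ge0$ be the hitting time of $S$ for the Markov chain with matrix $A$. We maintain a nonempty set $S$ and an integer $t$ with $\max_jE_j\tau_S\le t$. Initially $S$ contains all agents and $t=t_0$. We stop as soon as some $i\in S$ has
$$E_i\tau_{S\setminus\{i\}}\ge Kt,\tag{5}$$
which is automatic when $|S|=1$.

Suppose (5) fails for every $i\in S$. Let $P(i,\cdot)$ be the law of the first point of $S\setminus\{i\}$ reached from $i$, and order $S$. In an increasing pass, add $i$ to a set $S_1$ if $P(i,S_1)<1/3$ for the current $S_1$. In a decreasing pass through $S_1$, build $S_2$ by the same rule. Then
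$$P(i,S_1)\ge\tfrac13\ \ (i\in S\setminus S_1),\qquad P(i,S_2)\ge\tfrac13\ \ (i\in S_1\setminus S_2),\qquad P(i,S_2)<\tfrac23\ \ (i\in S_2).$$
So each of $S_2$ and $S\setminus S_2$ is reached from any point of $S$ within two $P$-steps with probability at least $1/9$. Reaching either set takes at most 18 such steps on average, and each step has conditional mean duration below $Kt$. We may therefore replace $S$ by the smaller of the two sets and $t$ by $19Kt$. This can happen at most $m$ times.

Now take $S,t,i$ satisfying (5), and set $s=Jt$. Define a chain $\tilde A$ on $S^c\cup\{i\}$ by redirecting to $i$ every transition into $S\setminus\{i\}$. From any state it hits $i$ in mean time at most $t$. Let $\nu$ be its stationary law, extended by zero. By renewal, redirections occur at the stationary rate
$$\varphi=1/E_i\tau_{S\setminus\{i\}}\le\delta/(4s).$$
Since $\|\nu'A-\nu'\|_1=2\varphi$, the first part of (4) holds.

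Let $s_1=(4R+8)t$. Condition on the time at which $i$ is hit, using Lemma III.1 when this time is at most $s_1/2$ and Markov's inequality otherwise. Every row of $\tilde A^{s_1}$ is then within $(2R+4)t/s_1=1/2$ of row $i$ in $\ell_1$. Hence $\tilde A^{s_1}$ contracts total variation by a factor $1/2$, and every row of $\tilde A^s$ is within $\delta/2$ of $\nu'$.

Started from $\nu$, the chains $A$ and $\tilde A$ can be coupled to agree for $s$ steps except with probability $s\varphi\le\delta/4$. This gives the second part of (4). ■

### B. Critic update

We next show that, uniformly over networks, D-AC follows a slightly perturbed deterministic recursion. Both the upper and the lower bounds rest on this.

**Lemma III.3** *There is $p=p(a,b)$ with the following property. Let Assumptions A–C hold and put $M=k_0^{1/p}$. The initial $\|r^i\|$ and $\|Z^i\|$ may even be as large as $M^6$. There is a deterministic $k_1\in[k_0+M,2k_0]$ with*
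$$L^2(k_1-k_0)\beta_{k_0}\le1/M\tag{6}$$
*such that, with probability at least $1-e^{-M}$, the following holds for all $i$ and $k_1\le k\le e^M$. We have $\|r^i_k\|,\|Z^i_k\|\le M^6$, and there are vectors $z^i_k$ with $\|z^i_k-\theta^i_k\|\le1/M$ and*
$$z^i_{k+1}=\sum_jA_{ij}z^j_k+\beta_k\big(F(z^i_k)+\zeta^i_k\big),\qquad\|\zeta^i_k\|\le1/M.\tag{7}$$

*Proof:* Let $w=\lceil M^q\rceil$, with $q$ a large absolute constant, and put $\eta=w^{-1/2}$. In this proof only, $O(\cdot)$ hides a factor $M^C$, where $C$ is absolute and independent of $q$. By Assumption C, $M$ is large, $M\ge NL$, and $k_0\le e^M$.

Choose $p$ so that $k_0^{(a-b)/2}\ge w^7$. Put $g=\lceil k_0^{(a+b)/2}\rceil$ and $k_1=k_0+2g$. Then $\gamma_k\le w^{-7}$, $g\gamma_{k_0}\ge w^7$ and $g\beta_{k_0}\le2w^{-7}$. In particular $k_1$ has the stated properties.

*Step 1: the parameters move slowly.* The last term of (2) has norm at most $L^2\beta_k$. Unroll (2), apply Lemma III.1, and use $\sum_{l<k}l^{-a}/(k-l)\le2k^{-a}(1+\ln k)$. For $k\le2e^M$ we obtain, on every sample path,
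$$\Delta_k:=\max_i\|\theta^i_{k+1}-\theta^i_k\|=O\big((k-k_0+1)^{-1}+\beta_k\big).$$
Hence $\sum_{k\le k_1}\Delta_k=O(1)$, and $\Delta_k=O(w^{-3})$ for $k\ge k_0+w^3$. For $k\ge k_0+g$ we have $k-k_0\ge k^{(a+b)/2}/2$, so $\Delta_k=O(\gamma_kw^{-7})$.

*Step 2: averages over windows.* Fix an agent and a window $[k,k+w]$ with $k_0+w^3\le k\le e^M$, and condition on the past. First suppose that the agent's parameter is frozen at $\theta=\theta_k$ and that its trace starts from zero. Write $c_l,\phi_l,\psi_l$ for the values at $W_l$, and consider
$$c_{l+1}-\bar\alpha,\quad Z_l(c_l-\bar\alpha)-G\bar r,\quad Z_l(\phi_l-\phi_{l+1})'-G,\quad \psi_{l+1}\phi_{l+1}'-H.\tag{8}$$
The sum of each quantity over a cycle $0\le l<\tau$ between visits to $x^*$ has mean zero. This follows from the renewal-reward formula and the identities
$$\sum_{l<\tau}Z_l(c_l-\bar\alpha)=\sum_{t<\tau}\phi_t\sum_{l=t}^{\tau-1}(c_l-\bar\alpha),\qquad \sum_{l<\tau}Z_l(\phi_l-\phi_{l+1})'=\sum_{t<\tau}\phi_t(\phi_t-\phi_\tau)',$$
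because $\phi_\tau$ has conditional mean zero.

A cycle sum is $O(\tau^2)$ and depends only on its own cycle and the first action of the next. By Assumption A(a), $\Pr(\tau>M^4)\le e^{1-M^2}$, and truncating at this length changes the means by $O(e^{-M^2})$. Apply Hoeffding's inequality entrywise to the truncated sums, separately for even and odd cycles, and for each number of cycles up to $w$. With probability at least $1-e^{-4M}$, every wait for $x^*$ in the window is at most $M^4$ and the window averages of (8) are $O(\eta)$. The incomplete cycles at the two ends contribute only $O(1/w)$.

This event depends only on the agent's path in the window. In the actual run, $\|\theta_l-\theta\|=O(w^{-2})$ surely, and $\ln\mu_\theta$ is $L$-Lipschitz. So every path has at most $e^{O(1/w)}\le2$ times its frozen probability. By a union bound, the event holds for all agents and windows with probability at least $1-e^{-M}$. We assume it from now on.

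For $k\ge k_0+2w^3$, the actual trace satisfies $\|Z_k\|\le M^6$. After the first visit to $x^*$ in a window, it is within $O(w^{-2})$ of the frozen trace. The window averages therefore remain $O(\eta)$ when the actual traces and features are used.

*Step 3: the critics track.* Always $|\alpha_k|\le L$. During the first $3w^3$ steps, $\|r_{k+1}-r_k\|=O(w^{-4})(1+\|r_k\|)$, so $r_k=O(1)$. For $k\ge k_0+2w^3$, summing (1) over a window gives
$$\begin{aligned}
\alpha_{k+w}-\alpha_k&=w\gamma_k\big[\bar\alpha-\alpha_k+O(\eta)\big],\\
r_{k+w}-r_k&=w\gamma_k\big[G(\bar r-r_k)+O\big(|\alpha_k-\bar\alpha|+\eta+\eta\|r_k-\bar r\|\big)\big],
\end{aligned}$$
where $\bar\alpha,\bar r,G$ are evaluated at $\theta_k$. Let $\mathcal E_k=\|r_k-\bar r(\theta_k)\|+M^{C'}|\alpha_k-\bar\alpha(\theta_k)|$, with $C'$ a large enough absolute constant. Since $I/L\preceq G\preceq L^2I$,
$$\mathcal E_{k+w}\le\Big(1-\frac{w\gamma_k}{2L}\Big)\mathcal E_k+O\Big(w\gamma_k\eta+\sum_{l=k}^{k+w-1}\Delta_l\Big).$$
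By Step 1, $\mathcal E_k=O(1)$ up to time $k_0+g+w$, and from time $k_0+g$ the last term is $O(w\gamma_k\eta)$. The critic stepsizes between these times and $k_1$ sum to more than $w$. Thus $\mathcal E_k=O(\eta)$ for $k_1\le k\le e^M+w$.

*Step 4: the actors.* Put $z^i_k=w^{-1}\sum_{l=k}^{k+w-1}\theta^i_l$, which is within $O(w^{-2})$ of $\theta^i_k$. Average (2) over the window. Use Step 3, the last average in (8), the identity $H\bar r=\nabla\bar\alpha$, and the fact that $r\Gamma(r)$ is 1-Lipschitz. This gives (7) with $\zeta^i_k=O(\eta)$. For $q$ large enough, all these errors are at most $1/M$. ■

### C. Convergence

**Theorem III.4 (Upper Bound)** *There is an absolute constant $C$ such that, under Assumptions A–C, with probability at least $1-\epsilon$,*
$$T\le256\,k_0\Big(\frac{N^2L^C\ln(1/\epsilon)}{\epsilon}\Big)^{\lfloor\log_2N\rfloor/a}.$$
*In particular, a lone agent becomes $\epsilon$-stationary by time $256k_0$ with this probability.*

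*Proof:* Apply Lemma III.2 with $1/\delta=\lceil10^3L^6/\epsilon\rceil$ and $t_0=\lceil k_0^a/(\Lambda J)\rceil$. Let $k_*=\lceil(4\Lambda s)^{1/a}\rceil$. Then
$$4k_0\le k_*\le128k_0(19K)^{m/a},\qquad \frac1{16\Lambda}\le s\beta_k\le\frac1{4\Lambda}\quad(k_*\le k\le2k_*).$$
It suffices to prove $T\le2k_*$ on the event of Lemma III.3. Assumption C gives $1/M\le\delta$ and $2k_*\le M^{p+O(\log M)}\le e^M$.

Suppose $T>2k_*$. On $[k_*,2k_*]$ the points $z^i_k$ then have spread at most $D=2L$. Define
$$y_k=\sum_j\nu_jz^j_k,\qquad d_k=\sum_j\nu_j\|z^j_k-y_k\|.$$
Unroll (7) for $s$ steps and compare with the common vector $\bar y=y_k+\sum_{l=k}^{k+s-1}\beta_lF(y_l)$. By (4), $\|\nu'A^t-\nu'\|_1\le\delta$ for $t\le s$. Consequently
$$\sum_j\nu_j\|z^j_{k+s}-\bar y\|\le D\delta+\frac1{4\Lambda}\Big(\Lambda\max_{k\le l<k+s}d_l+\Lambda D\delta+\delta\Big).$$
Since $d_{k+s}$ is at most twice the left side,
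$$d_{k+s}\le\tfrac12\max_{k\le l<k+s}d_l+4D\delta.$$
We have $k_*/s\ge k_0^{1-a}$, so iteration gives $d_k\le9D\delta$ on $[3k_*/2,2k_*]$.

On this interval, (7) and the first part of (4) give
$$y_{k+1}=y_k+\beta_k\big(F(y_k)+\xi_k\big),\qquad\|\xi_k\|\le\Lambda d_k+\delta+16\Lambda D\delta\le\frac{\epsilon}{8L}.$$
Some $\theta^j_k$ lies within $d_k+\delta\le\epsilon/(2L)$ of $y_k$. As $T>2k_*$, it follows that $\|\nabla\bar\alpha(y_k)\|\ge\epsilon/2$. Hence $\|F(y_k)\|\ge\epsilon/(4L)\ge2\|\xi_k\|$. Since $F$ is a positive multiple of the $L$-Lipschitz gradient,
$$\bar\alpha(y_{k+1})-\bar\alpha(y_k)\ge\tfrac14\beta_k\|\nabla\bar\alpha(y_k)\|\,\|F(y_k)\|\ge\frac{\beta_k\epsilon^2}{32L}.$$
The stepsizes on the interval sum to at least $k_0^{1-a}/5$. By Assumption C, this contradicts $|\bar\alpha|\le L$. ■

## IV. A Reward Collection Problem on Which Consensus Is Slow

### A. A parametric class of policies

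The states are an origin $x^*=0$ and sites $1,\dots,n$. The next state is always uniform. The actions are the four headings $u\in\{0,\pi/2,\pi,3\pi/2\}$. At each site, heading north or south earns a unit reward. All other rewards are zero. The policy is uniform at the origin, and at site $l$ it is
$$\mu_\theta(u|l)=\tfrac14\big[1+\tfrac13\cos(\theta_l-u)+\tfrac13\cos2(\theta_l-u)\big].$$
Then $Q_\theta=c$ and
$$\bar\alpha(\theta)=\frac1{n+1}\sum_{l=1}^n\Big(\frac12-\frac{\cos2\theta_l}6\Big),\qquad \partial_l\bar\alpha(\theta)=\frac{\sin2\theta_l}{3(n+1)}.\tag{9}$$
Each site has two equally good preferred headings, $\theta_l=\pm\pi/2$, and every local maximum is global.

The matrix $G$ is diagonal, with entries $\mathcal I(\theta_l)/(n+1)$ and $n/(n+1)$, where
$$\mathcal I(\theta_l)=\sum_u\frac{(\partial_l\mu_\theta(u|l))^2}{\mu_\theta(u|l)}\ge\frac1{144}\sum_u\sin^2(\theta_l-u)=\frac1{72}.$$
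Thus $\bar r_l=\sin(2\theta_l)/(3\mathcal I(\theta_l))\in[-24,24]$ and $\bar r_{n+1}=(n+1)\bar\alpha/n\in[0,1]$. These formulas show that Assumption A holds for all $L\ge C_1n$, where $C_1\ge100$ is an absolute constant. Moreover,
$$F_l(\theta)=\kappa(\theta)\sin2\theta_l,\qquad \kappa_0:=\frac1{160n^2}\le\kappa(\theta)\le\frac16.\tag{10}$$

### B. A family of networks

Agents are pairs $(\sigma,h)$, with a label $\sigma\in\{\pm1\}^m$ and a height $h\in\{0,\dots,\bar h\}$. Agent $(\sigma,h)$ gives weight $1/4$ to itself, $1/4$ to $(\sigma,\min(h+1,\bar h))$, and $1/2$ to $(\sigma,0)$. Weights on the same agent add.

For each direction $j\le m$ we choose a height $h_j$ and a weight $\omega_j\in(0,1/100]$. Agent $(\sigma,h_j)$ transfers weight $\omega_j$ from $(\sigma,0)$ to $(\sigma^j,0)$, where $\sigma^j$ is $\sigma$ with its $j$th sign reversed. In all our choices, no agent transfers more than $1/4$ in total. The *strength* of direction $j$ is
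$$\rho_j=\omega_j3^{-h_j}/4.$$
The network is strongly connected. For $\bar h=0$ it is a symmetric weighted hypercube.

Fix a direction $j$ and a site $l$. The *displacement* of agent $i=(\sigma,h)$ is $v^i_k=\pi/2-\sigma_j\theta^i_{k,l}$.

**Lemma IV.1** *Let $L\ge C_1n$, let the initial parameters lie in $[-\pi/2,\pi/2]^n$, and assume the hypotheses and the event of Lemma III.3. Then $D_k\le L$ for $k\le e^M$. Suppose also that $\rho_j/(2\beta_{k_0})\le v_{k_0}\le2/5$. Then, for every $k\le e^M$ with $\rho_j/\beta_k\le\kappa_0/100$,*
$$\frac{\rho_j}{2\beta_k}-\frac5{\kappa_0M}\le v_k\le\frac\pi4.\tag{11}$$
*If in addition $k\ge2k_0$, then $v_k\le2/5$.*

*Proof:* By (6), up to time $k_1$ the parameters are within $1/M$ of the pure consensus iterates $A^{k-k_0}\theta_{k_0}$. From $k_1$ on, (7) preserves the box $[-2,2]^n$. Indeed, $A_{ii}x+\beta_k\kappa\sin2x$ increases in $x$ for each fixed $\kappa\in[\kappa_0,1/6]$, and $\kappa\sin4<-1/M$. Hence $D_k\le5\sqrt n\le L$.

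Write $\rho=\rho_j$, and define three vectors that depend only on height:
$$f(h)=\omega_j1\{h=h_j\},\quad \underline q(h)=2\rho(3+4\beta_{k_0})^h1\{h\le h_j\},\quad \bar q(h)=8\rho3^h1\{h\le h_j\}.$$
Since $(1+4\beta_{k_0}/3)^N\le2$, we have $\underline q\le\bar q/2\le\omega_j$. For any function $q$ of height,
$$(Aq)(h)=\tfrac12q(0)+\tfrac14q(h)+\tfrac14q(\min(h+1,\bar h)).$$
Checking the cases $h<h_j$, $h=h_j$ and $h>h_j$ gives
$$A\underline q+f\ge(1+\beta_{k_0})\underline q+\rho,\qquad A\bar q+f\le\bar q+4\rho.\tag{12}$$

A neighbor with the opposite $j$th sign and displacement $x$ enters an agent's average with the value $\pi-x=x+(\pi-2x)$. So, while all displacements lie in $[-\pi/4,\pi/4]$, a consensus step maps $v$ to a vector between $Av+f$ and $Av+5f$. By induction, after $t\le k_1-k_0$ pure consensus steps the displacement lies between
$$\frac{\rho}{2\beta_{k_0}}+\sum_{s<t}A^sf\qquad\text{and}\qquad\frac25+5\bar q+20\rho t.$$
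We have $20\rho t\le1/M$ by (6), and $1/\beta_{k+1}-1/\beta_k\le1$. This proves (11) for $k\le k_1$.

By (12), $\sum_{s<t}A^sf\ge\underline q-A^t\underline q$. The height chain resets to zero with probability $1/2$ at each step, and its stationary mass at $h$ is at most $3^{-h}$. For $t=k_1-k_0\ge M$ this gives $A^t\underline q\le2^{-t}+4N\rho\le1/M$.

Let $\hat v_k$ be the displacement of $z_k$. Define $\bar v_{k_1}=1/2$ and $\bar v_{k+1}=\max(1/4,\ \bar v_k-\kappa_0\beta_k/40)$. We claim that
$$\frac{\rho}{2\beta_k}-\frac4{\kappa_0M}+\underline q\ \le\ \hat v_k\ \le\ \bar v_k+5\bar q.\tag{13}$$
We have just shown this at $k_1$. Suppose it holds at $k$, so that $|\hat v^i_k|\le3/5$. On this range $\sin(2x)/x\in[1,2]$. By (7) and (10), there is a diagonal matrix $Y_k$ with entries in $[\kappa_0,1]$ such that
$$f-\beta_k/M\le\hat v_{k+1}-(A-\beta_kY_k)\hat v_k\le5f+\beta_k/M.$$
The matrix $A-\beta_kY_k$ is nonnegative, so we may substitute the bounds (13) and use (12). The lower bound increases by at least $\rho-\rho/2$, which covers the increase of $\rho/(2\beta_k)$. The upper bound changes by at most
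$$-\kappa_0\beta_k/4+20\rho+\beta_k/M\le-\kappa_0\beta_k/40.$$
This proves (13), and hence (11). For $k\ge2k_0$, Assumption C gives $\bar v_k=1/4$, so $v_k\le1/4+1/10+1/M\le2/5$. ■

### C. Lower bounds

**Theorem IV.2 (Lower Bounds)** *Consider the problem of Sec. IV-A with $L\ge C_1n$ and $\epsilon\le c_0/n^3$, where $c_0=10^{-7}$. Let Assumption C hold, and initialize the critics in any way allowed by Assumption B(b).*

(a) *Let $N\ge2$ and $n=m=\lfloor\log_2N\rfloor$. There are initial parameters and a fixed strongly connected network, symmetric if $N=2^m$, such that with probability at least $1-\epsilon$,*
$$T\ge k_0\Big(\frac{c_0}{n^3\epsilon}\Big)^{m/a}.\tag{14}$$

(b) *Let $n=m\ge1$ and $N=2^m(\bar h+1)$, where $3^{\bar h}\ge k_0\epsilon^{-m}$. For suitable initial parameters, (14) holds with probability at least $1-\epsilon$ on a fixed strongly connected network in which each agent hears at most three others and all nonzero weights are at least $1/100$.*

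(c) *Let $N\ge2$, $m=\lfloor\log_2N\rfloor$ and $n=64^N$. There is a fixed strongly connected network on which (14) holds with probability at least $0.99$ when the initial parameters are independent and uniform on $[-\pi/2,\pi/2]^n$.*

(d) *Let $n=1$, and let $N$ be even with $3^{N/2}\ge240k_0$. There are initial parameters and a deterministic time-varying network such that $T\ge3^{N/2}/120$ with probability at least $1-\epsilon$. The network changes fewer than $N/2$ times. At every step it is strongly connected and meets the degree and weight bounds of (b).*

*All self-weights in these networks are at least $1/4$.*

*Proof:* For (a)–(c), let $\vartheta\le1/3$ be the power of $1/3$ in $[10^6n^3\epsilon,\ 3\cdot10^6n^3\epsilon)$. Choose an integer $h_0\ge0$ such that
$$\rho_0:=3^{-h_0}/400\in(\kappa_0\beta_{k_0}/300,\ \kappa_0\beta_{k_0}/100].$$
We use the strengths $\rho_j=\rho_0\vartheta^j$. Call the initial parameters *split* if, for each direction $j$, there is a site at which all displacements lie in $[1/5,2/5]$.

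Assume split initial parameters and the event of Lemma III.3. Take any $k$ between $k_0$ and $k_0\vartheta^{-m/a}$; the latter is at most $e^M$ by Assumption C. Some $j\in\{1,\dots,m\}$ satisfies $\vartheta^j\le\beta_k/\beta_{k_0}\le\vartheta^{j-1}$, and then
$$\kappa_0\vartheta/300\le\rho_j/\beta_k\le\kappa_0/100.$$
By Lemma IV.1, at the site belonging to $j$ every agent has
$$\frac\pi4\ge v^i_k\ge\frac{\kappa_0\vartheta}{600}-\frac5{\kappa_0M}>6n\epsilon.$$
By (9), $\|\nabla\bar\alpha(\theta^i_k)\|\ge v^i_k/(6n)>\epsilon$ for every $i$. Also $D_k\le L$. This gives (14). It remains to realize the strengths and the split initialization.

(a) Take $\bar h=0$, $\omega_j=4\rho_j$, and initial parameter $(\pi/2-1/4)\sigma$ for the agent labeled $\sigma$. If $N>2^m$, replace some agents by pairs of twins. Each twin keeps the original self-weight and the original weights on other labels. Weight given to a duplicated label is shared equally between its twins. Each agent still gives total weight $\omega_j$ across direction $j$, and the vectors in (12) are constant. So the proof of Lemma IV.1 is unchanged.

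(b) Use the same initial parameters at all heights, with $\omega_j=1/100$ and $h_j=h_0+j\log_3(1/\vartheta)$. These heights are distinct. They are at most $\bar h$, because $3^{h_m}\le120n^2k_0\vartheta^{-m}\le k_0\epsilon^{-m}$.

(c) Build the network as in (a). A given site serves direction $j$ with probability $(5\pi)^{-N}\ge16^{-N}$, independently across sites. The initialization is therefore split except with probability at most $m\exp(-4^N)<10^{-6}$.

(d) Take $m=1$, $\bar h=N/2-1$, $\omega_1=1/100$, and initial displacements $1/4$. A link at height $h$ has strength $\rho(h)=3^{-h}/400$. The last time at which $\rho(h)/\beta_k\le\kappa_0/100$ is $t_h=\lfloor(3^h/40)^{1/a}\rfloor$. Start the link at the least $h$ with $t_h\ge2k_0$, which is at most $\bar h$ by hypothesis. At time $t_h$ move it to height $h+1$, until it reaches $\bar h$.

Each phase multiplies the time index by at least two and at most an absolute constant. Throughout each phase, $\rho(h)/\beta_k\ge\kappa_0/600$. Apply Lemmas III.3 and IV.1 to each phase in turn, conditionally on the past, with the starting time of the phase in place of $k_0$. They give $5\cdot10^{-6}\le v_k\le\pi/4$, so every gradient norm exceeds $c_0$.

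At the end of a phase, $\rho(h+1)/(2\beta_k)\le v_k\le2/5$ and $\|r^i_k\|,\|Z^i_k\|\le M^6$. These are the hypotheses for the next phase, whose $M$ is larger. The total failure probability is at most $Ne^{-M}\le\epsilon$. Outside this event $T>t_{\bar h}$, so $T\ge3^{N/2}/120$. ■

Theorems III.4 and IV.2(a) together determine the exponent.

**Corollary IV.3 (Exact Exponent)** *Fix $N\ge2$ and $L\ge C_1\lfloor\log_2N\rfloor$, and let $k_0=k_0(\epsilon)$ satisfy Assumption C. Let $T^*(\epsilon)$ be the supremum of the median of $T$ over all instances satisfying Assumptions A and B. Then*
$$\lim_{\epsilon\to0}\frac{\ln\big(T^*(\epsilon)/k_0\big)}{\ln(1/\epsilon)}=\frac{\lfloor\log_2N\rfloor}{a}.$$

Part (b) shows that a superpolynomial slowdown does not require small weights. For large $m$, take $\epsilon=2^{-m}$, $\bar h=m^3$, and the least admissible $L$ and $k_0$. Then $\epsilon=N^{-1+o(1)}$, and a lone agent needs $N^{O(1)}$ iterations. The team needs at least
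$$N^{(1-o(1))(\log_2N)/a}$$
iterations, while Theorem III.4 gives $T\le N^{O(\log N)}$. These networks satisfy [1, Assumption B] with weight bound $1/100$, communication at every step, and no delays. Hence the convergence theorem of [1] has no finite-time version polynomial in $N$, $L$, $k_0$, $1/\epsilon$ and the constants of that assumption.

Part (d) shows that time invariance cannot be dropped from Theorem III.4. Its network retires links, so it falls outside the convention of [1] that a link is used either never or infinitely often.

## V. Conclusions

For D-AC with a TD(1) critic and polynomial stepsizes, each doubling of the team adds exactly $1/a$ to the worst-case exponent of $1/\epsilon$ on fixed networks, as long as the parameters stay a bounded distance apart. The worst case occurs although all agents have the same objective and all its local maxima are global. It arises because a decreasing stepsize passes in turn through every time scale of the network.

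Our lower bounds use agents that start from different parameters, as they do in [1], and communication patterns fixed in advance. We leave open the exponent under a common initialization, under stepsizes that may increase, and on proximity networks generated by the agents' motion.
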